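# Near-Optimal Continuous Patrolling by Marginal Contributions from a Common Start: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of mobile sensors can be planned one agent at a time, with each agent choosing the infinitely long patrol that adds the most to its predecessors. The main guarantee of Stranders, Munoz de Cote, Rogers and Jennings is that $M$ agents planned in this way collect at least a fraction $1-(1-1/M)^M>63\%$ of the value of the best $M$ available patrols.

We give a short, self-contained proof for every non-decreasing submodular observation value function. We use the two premises of the original analysis: the agents choose from one family of patrols, as they do from a common start, and each maximises its marginal contribution to the discounted observation value. The proof consists of one identity, one inequality and a recursion.

We also prove the bound for the compressed rewards used in planning, provided that the double-counting penalties are monotone and charge each loss once. Finally, examples show that the bound can fail for different starts, and for compressed rewards without such a condition.

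*Keywords:* Multi-agent Systems, Patrolling, Sequential Allocation, Submodularity

## 1. Introduction

Agents that monitor a changing environment must keep returning to places they have already seen, so their paths never end. Planning these paths jointly is expensive. Stranders et al. (2013) therefore plan them in sequence, asking each agent to maximise its marginal contribution. Their main result (Corollary 1 of that paper) compares the outcome with the best $M$ patrols of the kind their single-agent algorithm can build, and gives the ratio

$$\alpha_M = 1-\left(1-\frac1M\right)^M > 1-\frac1e .$$

Their proof passes through the machinery of the algorithm. It expresses the team's value through nested Markov decision processes (MDPs), whose rewards include penalties for double counting. It then argues that this value is submodular in the set of policies, by following how extra agents alter rewards and penalties (their Lemma 2). Finally, it invokes the greedy theorem of Nemhauser et al. (1978).

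This machinery addresses a difficulty of timing: an agent that is planned later may reach a location earlier, and so take reward away from its predecessors. We avoid the difficulty by writing the discounted value as an average, over all deadlines, of the value collected by the deadline. For a fixed deadline, it does not matter who made an observation first.

In more detail, we contribute the following:

- A proof of the guarantee that uses no MDPs, penalties, locality, temporality or external theorems (Theorem 1). As in the original analysis, the observation value function is non-decreasing and submodular, and the agents maximise their marginal contributions over a common family of patrols.
- The same guarantee for the compressed MDP rewards, which the original analysis identifies with observation value (Theorem 2). In place of this identification, we assume the monotonicity that the original proof asserts, and that each loss is penalised once.
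- Two-agent examples showing that the guarantee can fail with different starts, or with compressed rewards that satisfy neither the identification nor the monotonicity.

The single-agent bounds and running-time estimates of Stranders et al. are separate results that their Corollary 1 does not use. We do not treat them.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 contains the proofs, Section 5 gives the examples, and Section 6 concludes.

## 2. Related Work

Analyses of sequential allocation differ along two dimensions: whether the *horizon* is finite, and whether the agents choose from a *common family* of paths or from individual ones. Table 1 lists the closest results.

| Analysis | Horizon | Family | Ratio with exact greedy steps |
|---|---|---|---|
| Singh et al. (2009) | Finite | Common / individual | $1-1/e$ / $1/2$ |
| Rezazadeh and Kia (2021) | Finite | Individual | $1/2$ |
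| Stranders et al. (2013) and this paper | Infinite, discounted | Common | $\alpha_M$ |

Table 1: Guarantees for sequential allocation.

*Finite horizon analyses.* The greedy inequality and recursion in our proof are those of Nemhauser et al. (1978). Singh et al. (2009) applied this type of argument to robot paths, and Streeter and Golovin (2008) allowed additive errors. Rezazadeh and Kia (2021) used Karamata's inequality to establish submodularity for rewards that are concave in the time since the last visit. Zolfimoselo et al. (2026) treat related rewards under stochastic dynamics.

*Discounted analyses.* Viewing a discount factor as a random deadline is standard (Puterman, 1994). Closest to our use of it, Streeter et al. (2009) remark, for finite rankings, that a discounted sum of increments of a non-decreasing submodular function is again non-decreasing and submodular. The sum of maxima in Section 4.2 is a facility location objective (Cornuéjols et al., 1977). Crediting each event to its first detection is familiar from outbreak detection (Leskovec et al., 2007).

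Thus, our ingredients are classical. Our contribution is to show that they replace the policy-level argument of Stranders et al., which is the only earlier proof of their guarantee that we know, and to make its hypotheses explicit.

## 3. Problem Definition

### 3.1. The Environment and the Agents

Agents move on a finite graph with vertex set $V$ at times $t=0,1,2,\dots$. An *observation* is a pair $(v,t)$ with $v\in V$. For a set $A$ of observations, $A^t$ denotes the finite subset made at or before time $t$, and $A^{-1}=\varnothing$.

**Definition 1 (Patrol).** *A patrol is an infinite walk, which we identify with the set of observations made along it. The family of available patrols is denoted by $\mathcal P$.*

Motion is deterministic, so a policy run from the initial state yields a patrol. For Stranders et al., $\mathcal P$ consists of the concatenations of precomputed *subpatrols*, which are short walks through *clusters* of the graph. We allow any family.

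### 3.2. The Objective

For a set function $h$, write $h(X\mid A)=h(A\cup X)-h(A)$. An *observation value function* $f$ assigns a value to each finite set of observations and has two properties.

**Property 1 (Non-decreasing).** *If $A\subseteq A'$, then $f(A)\le f(A')$.*

**Property 2 (Submodularity).** *If $A\subseteq A'$, then $f(X\mid A)\ge f(X\mid A')$ for all finite $X$.*

Property 2 follows from its usual single-element form by adding the elements of $X$ one at a time. Only differences of $f$ will matter, so we take $f(\varnothing)=0$.

**Definition 2 (Team Value).** *For a discount factor $0\le\gamma<1$, the value of a team that makes observations $A$ is*

$$F(A)=\sum_{t\ge0}\gamma^t\left[f(A^t)-f(A^{t-1})\right].$$

This is the objective of Stranders et al., with the range of $\gamma$ that their algorithm requires. As there, team values are taken to be finite. This holds whenever single observations have bounded value.

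### 3.3. The Multi-Agent Algorithm

**Definition 3 (Sequential Allocation).** *Fix a tolerance $\eta\ge0$ and let $S_0=\varnothing$. For $i=1,\dots,M$, agent $i$ chooses $P_i\in\mathcal P$ such that*

$$F(P_i\mid S_{i-1})\ge F(P\mid S_{i-1})-\eta\qquad\text{for all }P\in\mathcal P,$$

*and we set $S_i=S_{i-1}\cup P_i$.*

With $\eta=0$, this records the two premises of Section 5.1 of Stranders et al. First, they apply the greedy theorem to a single ground set of policies, so the family is common to all agents. Second, they take the value of an agent's MDP to be its marginal discounted observation value. A positive $\eta$ also accommodates inexact planning.

## 4. Theoretical Analysis

### 4.1. Solution Quality

**Theorem 1.** *Let $f$ satisfy Properties 1 and 2, and let $S_M$ be obtained as in Definition 3. For any $Q_1,\dots,Q_M\in\mathcal P$ with union $Q$,*

$$F(S_M)\ \ge\ \alpha_M\left(F(Q)-M\eta\right).$$

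*Proof.* Substitute $\gamma^t=(1-\gamma)\sum_{d\ge t}\gamma^d$ in Definition 2 and exchange the sums, whose terms are non-negative. The increments telescope, leaving

$$F(A)=(1-\gamma)\sum_{d\ge0}\gamma^d f(A^d). \tag{1}$$

For any team's observations $S$ and any deadline $d$, Properties 1 and 2 give, in turn,

$$f(Q^d)-f(S^d)\ \le\ f(Q^d\mid S^d)\ =\ \sum_{j=1}^M f\Big(Q_j^d \,\Big|\, S^d\cup\bigcup_{k<j}Q_k^d\Big)\ \le\ \sum_{j=1}^M f(Q_j^d\mid S^d).$$

Averaging over $d$ with the weights in (1) yields

$$F(Q)-F(S)\ \le\ \sum_{j=1}^M F(Q_j\mid S). \tag{2}$$

Now take $S=S_{i-1}$. By Definition 3, each term on the right is at most $F(S_i)-F(S_{i-1})+\eta$. The gap $\Delta_i=F(Q)-M\eta-F(S_i)$ therefore satisfies $\Delta_{i-1}\le M(\Delta_{i-1}-\Delta_i)$, that is, $\Delta_i\le(1-1/M)\Delta_{i-1}$. Hence $F(S_M)=\Delta_0-\Delta_M\ge\alpha_M\Delta_0$. □

Taking $\eta=0$ and an optimal team $Q_1,\dots,Q_M$ gives Corollary 1 of Stranders et al., with the same constant for every $M$.

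When $\gamma=0$ and each patrol makes one observation at time $0$, Theorem 1 is the greedy theorem of Nemhauser et al. Any self-contained proof of Theorem 1 must therefore prove that theorem too. Ours adds only identity (1) to its standard proof.

### 4.2. Solution Quality under Compressed Rewards

The proof of the main result is now complete. However, to keep their MDPs small, Stranders et al. compute rewards from a compressed history, which records only when each cluster was last visited. Their guarantee can also be read as a statement about the total of these rewards. We now treat this reading, without assuming that the total equals $F$.

Time is divided into rounds $n\ge 0$ of $B$ steps, and $\beta=\gamma^B$. In each round, an agent follows one of finitely many subpatrols $p$, each belonging to one cluster. We call $(n,p)$ a *visit*, and in this subsection identify a patrol with its set of visits. The visits to a cluster are ordered by round. Ties are broken by a fixed ranking of its subpatrols, so that the team's reward depends only on its set of visits.

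Subpatrol $p$ earns $I_p(\ell)$ if its cluster was last visited $\ell$ rounds earlier. Here $I_p(0)=0$, so simultaneous visits are paid once, and $I_p(\ell)$ equals a constant $I_p(\infty)$ for all large $\ell$.

**Definition 4 (Compressed Value).** *In a set $X$ of visits, $(n,p)$ is paid $\beta^n I_p(n-m)$, where $m$ is the round of the preceding visit of $X$ to the same cluster, or $-\infty$ if there is none. The sum of all payments is $g(X)$.*

Insert the visits of agent $i$ among those of its predecessors in chronological order, ignoring duplicates. The *penalty* of a visit is the amount by which its insertion reduces the payment of the next visit to that cluster. The agent's *return* is the sum of its payments less its penalties.

This is the accounting described in Section 4.2 of Stranders et al., with one adjustment. Their Equation 13 reads the last visit time from the predecessor's state, and so charges part of a loss twice if agent $i$ visits twice before that predecessor arrives. We charge each loss once.

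For each integer $s$, define

$$w_s(n,p)=\begin{cases}\beta^n\left[I_p(n-s+1)-I_p(n-s)\right]&\text{if } n\ge s,\\ 0&\text{if } n<s.\end{cases}$$

For $n\ge s$, this is the penalty for visiting a cluster in round $s$, when its previous visit was in round $s-1$ and its next is $(n,p)$.

**Property 3 (Monotone Penalties).** *For each cluster and each $s$, the function $w_s$ is non-negative and non-increasing along the possible visits to that cluster in rounds $n\ge s$.*

In words, rewards do not fall as a cluster waits, and a penalty is no smaller when the next visit comes sooner. The original proof of Lemma 2 relies on these two monotonicity claims. They hold, for example, if the subpatrols of each cluster share a non-decreasing concave reward. They do not follow from Properties 1 and 2 (see Section 5.2), so we assume them.

**Theorem 2.** *Suppose that Property 3 holds, and that each agent in turn chooses a patrol from a common family $\mathcal P$ that maximises its return to within $\eta$. Let $S_i$ be the set of visits of the first $i$ agents. For any $Q_1,\dots,Q_M\in\mathcal P$ with union $Q$,*

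$$g(S_M)\ \ge\ \alpha_M\left(g(Q)-M\eta\right).$$

*Proof.* Each insertion changes $g$ by the new payment less its penalty, and all insertions from round $n$ onwards change it by $O(\beta^n)$. So the return of patrol $P$ for agent $i$ is $g(P\mid S_{i-1})$.

The payment of $(n,p)$ in $X$ telescopes as $\sum_{m<s\le n}w_s(n,p)$. These $s$ are exactly those for which $(n,p)$ is the first visit of $X$ to its cluster in round $s$ or later. By Property 3, that first visit maximises $w_s$ over the set $X_C$ of visits of $X$ to the cluster $C$. Thus, with $\max\varnothing=0$,

$$g(X)=\sum_C\sum_{s\in\mathbb Z}\ \max_{x\in X_C}w_s(x). \tag{3}$$

Let $h(X)$ be any one of these maxima. Then $h(Q)=h(Q_j)\le h(S\cup Q_j)$ for some $j$, and all marginal values of $h$ are non-negative. Hence $h(Q)-h(S)\le\sum_j h(Q_j\mid S)$. Summing over $C$ and $s$ gives (2) for $g$, and the last paragraph of the proof of Theorem 1 applies unchanged. □

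## 5. The Role of the Assumptions

The following examples have $M=2$ and $\eta=0$, so the ratio in question is $\alpha_2=3/4$. In both, an agent observes only the vertex it occupies.

### 5.1. Dealing with Different Starting Positions

**Example 1.** Take the path with consecutive vertices $u,a,v,b$, and allow all walks. Agent 1 starts at $a$ and agent 2 at $b$. Let $f$ be the total weight of the distinct vertices observed, where $u$ weighs $10$, $v$ weighs $11$, and the others weigh $0$. Let $\gamma=1/2$.

Agent 1 does best to reach $v$ at time 1 and $u$ at time 3, which is worth $27/4$. Agent 2 can reach neither vertex sooner, so it adds nothing. Sending agent 1 to $u$ and agent 2 to $v$ is worth $21/2$. The ratio is $9/14<3/4$.

With individual families, the classical ratio $1/2$ survives (Fisher et al., 1978; Singh et al., 2009). Indeed, suppose $Q_j$ is available to agent $j$. Then (1) and Property 2 give $F(Q_j\mid S_M)\le F(Q_j\mid S_{j-1})\le F(S_j)-F(S_{j-1})$. Inequality (2) with $S=S_M$ now yields $F(Q)\le2F(S_M)$.

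### 5.2. Dealing with Arbitrary Compressed Rewards

The reward of Stranders et al. (their Equation 6) treats a visited cluster as fully observed. A poor subpatrol can therefore conceal a valuable vertex from later agents. In the next example we specify the clusters and subpatrols directly. Their framework allows other routines for choosing these, and their proof of Corollary 1 does not refer to how they are chosen.

**Example 2.** Subpatrols begin and end at two transit nodes $a$ and $b$, both of weight $0$. The other vertices are as follows.

| Vertex $q$ | $x$ | $u$ | $y$ | $z$ | $v$ |
|---|---|---|---|---|---|
| Neighbours | $a,b,u$ | $b,x$ | $a,b$ | $a$ | $b$ |
| Weight $c_q$ | 2 | 100 | 0 | 1 | 100 |

The clusters are $\{x,u\}$, $\{y\}$, $\{z\}$ and $\{v\}$. A subpatrol takes $B=2$ steps and passes through the heaviest vertex of its cluster that is adjacent to both of its (possibly equal) endpoints. Both agents start at $a$, and $\beta=\gamma^2=1/10$. Let

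$$f(A)=\frac1\tau\sum_q c_q\,\Big|\bigcup_{(q,t)\in A}\{t,\dots,t+\tau-1\}\Big| .$$

This is a weighted form of the objective in the first experiment of Stranders et al. As a coverage function, it satisfies Properties 1 and 2.

We take $\tau$ large. A repeat visit at time $t$ earns $O(t/\tau)$, so after discounting all repeats together contribute $O(1/\tau)$. We omit these terms, which cannot affect the strict comparisons below, and divide all values by $\gamma$. Each cluster then pays only for its first visit. In round $n$, that payment is $10^{-n}$ times the weight of the vertex passed.

Agent 1 earns at least $2+10=12$ by crossing to $b$ through $x$ and then visiting $v$. Opening through $y$ earns at most $10+1+0.1$, and every other opening earns less than $4$. So agent 1 opens with $x$ and then $v$.

Agent 2 can neither advance nor improve the first visits to $\{x,u\}$ and $\{v\}$. It can gain at least $0.999$ by opening with $z$, which agent 1 cannot reach before round 3. Otherwise it gains at most $0.1$. So it opens with $z$, and neither agent sees $u$ before round 2. This holds with or without our adjustment to their Equation 13.

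Consequently, the team has $g=13$ and $F\le14$. However, two agents that cross through $y$ and then visit $u$ and $v$ respectively obtain at least $20$ by either measure. Both ratios are below $3/4$.

Thus, for arbitrary subpatrols, planning with compressed rewards does not by itself secure the ratio $\alpha_M$. An additional hypothesis, such as that of Theorem 1 or Theorem 2, is needed.

## 6. Conclusions and Future Work

We proved the near-optimality guarantee of Stranders et al. for agents that maximise their marginal contributions over a common family of patrols. Averaging over deadlines removes all questions about the order of visits, and leaves only the classical greedy recursion. For compressed rewards with monotone penalties, each charged once, a sum of maxima plays the same role.

Example 2 shows that compression can lose more than the guarantee permits. If an agent's return is within $\varepsilon$ of its true marginal contribution for every patrol, then maximising the return satisfies Definition 3 with $\eta=2\varepsilon$, and Theorem 1 applies. Bounding $\varepsilon$ for particular ways of building clusters and subpatrols is a natural next step.
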